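# A Short Proof of the Coding Theorem for Robust Lossy Computing with Observation Costs

Claude

*Autonomous unpublished manuscript*

*Abstract*—One message must let two decoders estimate functions of a memoryless source. One decoder can buy measurements through cost-constrained actions, and the other has none. Ahmadi and Simeone gave the rate-distortion-cost function of this problem. We give a short, self-contained proof of their formula for finite alphabets. Achievability uses a single codebook, chosen by an extremal rule, and needs only the weak law of large numbers and a union bound. Their bound on the auxiliary alphabet is proved when the reconstruction function of the measuring decoder may also read the other decoder's estimate. An example shows that without this proviso the bound is false. The same proof covers causal measurements.

## I. Introduction

A receiver often has to compute a function of data held partly by a remote encoder and partly by itself. Wyner and Ziv [2] found the optimal rate for reproducing the encoder's data, and Yamamoto [3] treated general functions. Ahmadi and Simeone [1] added costly measurements, as in the "vending machine" of [4], and a second decoder with no measurements, as in [5], [6]. Their main result, [1, Proposition 1], is the rate-distortion-cost function of this model.

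The scheme outlined in [1] has three nested codebooks and invokes the Wyner-Ziv theorem for the last one. Its standard analysis rests on the covering, packing and conditional typicality (Markov) lemmas [7]. Later methods for related problems replace these by soft covering [8], by the output statistics of random binning [9], or by stochastic coders on a layered random codebook [10]. The simplest route we know is the Poisson matching lemma of Li and Anantharam [11]. Once proved, it gives the Wyner-Ziv theorem in a few lines, and it is applied to the Heegard-Berger problem in [12]. In all these proofs the encoder selects an auxiliary sequence and the decoder must recover that same sequence. The main lemmas serve to control the effect of this selection on the decoder.

In the proof below the encoder selects no auxiliary sequence. Two changes make this possible.

1) *Binning comes first*: We bin an i.i.d. auxiliary sequence before any codebook exists, so that a union bound suffices. A bin index, an action sequence and the first decoder's estimate together specify everything the decoders do. We call this triple a *plan*.

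2) *One extremal codebook*: The code is a set of plans that minimizes failure probability plus a charge per plan. The charge bounds its size. Its failure probability is small because adding one more plan cannot pay off.

Thus there is no random codebook, no superposition, and no covering, Markov or matching lemma. The one ingredient we use that [11] avoids is the elementary binning bound. We do not aim at the finite-blocklength precision of [10]–[12].

Several ideas are borrowed. The binning step is Cover's proof [14] of the Slepian-Wolf theorem [13]. Binning of an i.i.d. auxiliary sequence occurs in [9], [15], where a second binning and a further lemma produce the encoder. Binning before quantization is proposed as a practical design for real-valued sources in [16]. Plans are a block version of Shannon strategies, which are used for vending machines in [17]. The count in (7) below is of the kind found in converse bounds [18], and the extremal rule is a variant of greedy covering [19]. Our contribution is the achievability proof that results from combining them. The converse and the alphabet reduction follow standard lines [2], [4], [20].

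Sec. III proves the formula of [1] exactly as stated there. The accompanying bound $|\mathcal U|\le|\mathcal X||\mathcal A|+3$ needs a correction. It holds if the second decoder's function may read the first decoder's estimate, which that decoder always knows. As printed it is false, as Sec. III-D shows. Sec. IV treats causal side information.

*Notation*: All alphabets are finite and logarithms are binary. Bold letters denote sequences of length $n$, and $t^+=\max(t,0)$. Inequalities between vectors, and the addition of a scalar to a vector, are componentwise.

## II. System Model

The pairs $(X_i,Y_i)$ are i.i.d. with pmf $p(x,y)$, where we may assume $p(x)>0$ for all $x$. Given the sources and an action sequence $\mathbf A$, the measurement $\mathbf Z$ is produced by a memoryless channel $p(z|x,y,a)$. Decoder $j\in\{1,2\}$ estimates $T_{ji}=f_j(X_i,Y_i,Z_i)$ by $\hat T_{ji}\in\hat{\mathcal T}_j$. The distortion measures $d_1,d_2$ and the cost $\Lambda$ take values in $[0,\infty)$. We write
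$$V=(A,\hat T_1),\qquad \rho=\big(d_1(T_1,\hat T_1),\,d_2(T_2,\hat T_2),\,\Lambda(A)\big),\qquad \tau=(D_1,D_2,\Gamma),$$
and let $\bar\rho$ be the average of $\rho$ over the $n$ positions of a block.

*Definition 1:* An $(n,R)$ code maps $\mathbf X$ to a message $M$ with at most $2^{nR}$ values. The sequences $\mathbf A$ and $\hat{\mathbf T}_1$ are functions of $M$, and $\hat{\mathbf T}_2$ is a function of $(M,\mathbf Z)$.

*Definition 2:* A rate $R$ is achievable if, for every $\epsilon>0$ and all large $n$, some $(n,R)$ code has $\mathrm E[\bar\rho]\le\tau+\epsilon$. The infimum of the achievable rates is $R(D_1,D_2,\Gamma)$.

*Definition 3:* A *test channel* consists of a finite set $\mathcal U$, a pmf $p(v,u|x)$ and a function $\hat t_2(u,z)$. It defines the joint pmf
$$p(x,y)\,p(v,u|x)\,p(z|x,y,a) \tag{1}$$
and the estimate $\hat T_2=\hat t_2(U,Z)$. It is *feasible* if $\mathrm E[\rho]\le\tau$.

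## III. Robust Lossy Computing with Observation Costs

*Proposition 1:* For finite alphabets, $R(D_1,D_2,\Gamma)$ is the minimum over feasible test channels of
$$r=I(X;A)+I(X;\hat T_1|A)+I(X;U|Z,A,\hat T_1), \tag{2}$$
and is infinite if none exists. The minimum is unchanged if functions $\hat t_2(u,z,\hat t_1)$ are allowed, and then $|\mathcal U|\le|\mathcal X||\mathcal A|+1$ suffices. With functions $\hat t_2(u,z)$, it suffices to take $|\mathcal U|\le|\hat{\mathcal T}_1|(|\mathcal X||\mathcal A|+1)$.

We have $r=I(X;V)+I(X;U|Z,V)$, and $H(U|X,V,Z)=H(U|X,V)$ by (1). Expanding in entropies gives two forms of the rate, one for each half of the proof:
$$r=H(U|V,Z)+H(V)-H(V,U|X), \tag{3}$$
$$r=H(X)-I(X;Z|V)-H(X|Z,U,V). \tag{4}$$

### A. Achievability

Fix a feasible test channel, a rate $R>r$ and $0<\epsilon<(R-r)/3$. Let $(\mathbf X,\mathbf Y,\mathbf Z,\mathbf V,\mathbf U)$ be i.i.d. according to (1), and put
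$$K=\big\lceil 2^{n(H(U|V,Z)+2\epsilon)}\big\rceil,\qquad L=2^{n(H(V)-H(V,U|X)+\epsilon)}.$$
By (3), $KL\,2^{-nR}\to0$.

*Step 1: Bins.* For each $(\mathbf v,\mathbf z)$, list the sequences $\mathbf u$ with $p(\mathbf u|\mathbf v,\mathbf z)\ge2^{-n(H(U|V,Z)+\epsilon)}$. Each list has at most $2^{-n\epsilon}K$ entries. By the law of large numbers, $\mathbf U$ is on the list of $(\mathbf V,\mathbf Z)$ with probability tending to one.

Give each $\mathbf u$ an independent uniform label $\beta(\mathbf u)\in\{1,\dots,K\}$. Let $\phi(\mathbf v,b,\mathbf z)$ be the first entry on the list of $(\mathbf v,\mathbf z)$ with label $b$, or a fixed sequence if there is none. The probability that an entry other than $\mathbf U$ shares its label is at most $2^{-n\epsilon}$. Hence we can fix $\beta$ for each $n$ so that
$$\Pr[\phi(\mathbf V,\beta(\mathbf U),\mathbf Z)=\mathbf U]\to1. \tag{5}$$

*Step 2: Plans.* A plan is a pair $c=(\mathbf v,b)$. To execute it, read the actions and the first estimate from $\mathbf v$, measure $\mathbf z$, compute $\hat{\mathbf u}=\phi(\mathbf v,b,\mathbf z)$, and output $\hat t_2(\hat u_i,z_i)$ at each position $i$. Let $e(\mathbf x,c)$ be the probability that $\bar\rho\le\tau+\epsilon$ fails when the source sequence is $\mathbf x$ and $c$ is executed.

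Consider the random plan $C=(\mathbf V,\beta(\mathbf U))$. By (1), given $(\mathbf X,C)$, the pair $(\mathbf Y,\mathbf Z)$ has exactly the law it has when $C$ is executed on $\mathbf X$. So (5), feasibility and the law of large numbers give
$$\mathrm E[e(\mathbf X,C)]\to0. \tag{6}$$

Let $G$ be the event that $\phi(C,\mathbf Z)=\mathbf U$ and $p(\mathbf V,\mathbf U|\mathbf X)\le L\,p(\mathbf V)$. Again by (5) and the law of large numbers, $\Pr[G]\to1$. On $G$, the plan and the measurement determine $\mathbf U$. Hence, for $c=(\mathbf v,b)$ with $\mathbf v=(\mathbf a,\hat{\mathbf t}_1)$,
$$\Pr[\mathbf X=\mathbf x,\,C=c,\,G]\le\sum_{\mathbf z}p(\mathbf x)\,p(\mathbf v,\phi(c,\mathbf z)|\mathbf x)\,p(\mathbf z|\mathbf x,\mathbf a)\le L\,p(\mathbf v)\,p(\mathbf x), \tag{7}$$
where the sum runs over those $\mathbf z$ with $p(\mathbf v,\phi(c,\mathbf z)|\mathbf x)\le L\,p(\mathbf v)$.

*Step 3: The code.* For a set $\mathcal S$ of plans let $e_{\mathcal S}(\mathbf x)=\min_{c\in\mathcal S}e(\mathbf x,c)$, with $e_\emptyset=1$. Choose $\mathcal S$ to minimize
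$$\mathrm E[e_{\mathcal S}(\mathbf X)]+2^{-nR}|\mathcal S|.$$
Comparison with the empty set gives $|\mathcal S|\le2^{nR}$. Adding a plan $c$ would lower $e_{\mathcal S}(\mathbf x)$ by $\Delta(\mathbf x,c)=(e_{\mathcal S}(\mathbf x)-e(\mathbf x,c))^+$. So comparison with $\mathcal S\cup\{c\}$ gives
$$\sum_{\mathbf x}p(\mathbf x)\Delta(\mathbf x,c)\le2^{-nR}\quad\text{for every plan }c. \tag{8}$$
Now $e_{\mathcal S}(\mathbf X)\le e(\mathbf X,C)+\Delta(\mathbf X,C)$ and $0\le\Delta\le1$. Taking expectations and using (6)–(8),
$$\begin{aligned}\mathrm E[e_{\mathcal S}(\mathbf X)]&\le \mathrm E[e(\mathbf X,C)]+(1-\Pr[G])+\sum_{c=(\mathbf v,b)}L\,p(\mathbf v)\sum_{\mathbf x}p(\mathbf x)\Delta(\mathbf x,c)\\&\le o(1)+KL\,2^{-nR}\to0.\end{aligned}$$

In particular, $\mathcal S$ is nonempty for large $n$. The encoder names the plan in $\mathcal S$ with the least $e(\mathbf x,c)$, and the decoders execute it. This is an $(n,R)$ code. Since $\rho$ is bounded, it has $\mathrm E[\bar\rho]\le\tau+\epsilon+o(1)$. As $\epsilon$ can be arbitrarily small, $R$ is achievable. ∎

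*Remark 1:* Inequality (7) is what replaces the layers. It says that $C$ carries at most about $\log(KL)\approx nr$ bits of information about $\mathbf X$, although its entropy may be much larger. What remains is point-to-point lossy compression with plans as reproductions, and Step 3 carries this out.

### B. Converse

Take an $(n,R)$ code and let $Q$ be uniform on $\{1,\dots,n\}$, independent of everything else. Set
$$(X,Y,Z,V)=(X_Q,Y_Q,Z_Q,V_Q),\qquad U=\big(Q,M,(Z_j)_{j\ne Q}\big).$$
The sequence $\mathbf X$ determines $M$ and $\mathbf V$. Given $\mathbf X$, the pairs $(Y_i,Z_i)$ are independent with laws $p(y|X_i)p(z|X_i,y,A_i)$. Hence (1) holds. Moreover, $V$ is a function of $U$, and $\hat T_{2Q}$ is a function of $(U,Z)$. This is therefore a test channel, and $\mathrm E[\rho]=\mathrm E[\bar\rho]$.

Since conditioning reduces entropy,
$$I(\mathbf X;\mathbf Z|M)\le\sum_i\big[H(Z_i|V_i)-H(Z_i|X_i,V_i)\big]=n\big[H(Z|V,Q)-H(Z|X,V)\big]\le nI(X;Z|V),$$
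$$H(\mathbf X|\mathbf Z,M)\le\sum_iH(X_i|\mathbf Z,M)=nH(X|Z,U,V).$$
By (4),
$$nR\ge I(\mathbf X;M)=nH(X)-I(\mathbf X;\mathbf Z|M)-H(\mathbf X|\mathbf Z,M)\ge nr.$$
So if $R$ is achievable, then for every $\epsilon>0$ some test channel has $r\le R$ and $\mathrm E[\rho]\le\tau+\epsilon$. To remove $\epsilon$, we bound $|\mathcal U|$.

### C. The Auxiliary Alphabet

We use a basic fact of linear programming. On a nonempty bounded set defined by $w\ge0$ and $k$ linear equations, a linear function has a maximizer with at most $k$ nonzero coordinates.

Take any test channel, allowing a function $\hat t_2(u,z,\hat t_1)$. Replace $U$ by $(U,V)$ and discard letters of probability zero. This preserves $r$ and $\mathrm E[\rho]$. Now $V=(a(U),\hat t_1(U))$ is a function of $U$, and $\hat T_2$ is a function of $(U,Z)$. In particular, the extra argument $\hat t_1$ cannot lower the optimum.

Keep the conditional laws given $U=u$ fixed, and replace $p(u)$ by weights $w(u)\ge0$. For each $t\in\hat{\mathcal T}_1$, choose the weights on $\mathcal U_t=\{u:\hat t_1(u)=t\}$ to maximize $\sum_{u\in\mathcal U_t}w(u)H(X|Z,U=u)$, subject to keeping the $|\mathcal X||\mathcal A|+1$ quantities
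$$\sum_{u\in\mathcal U_t:\,a(u)=a}w(u)p(x|u)\quad(x\in\mathcal X,\ a\in\mathcal A),\qquad\sum_{u\in\mathcal U_t}w(u)\,\mathrm E[d_2(T_2,\hat T_2)|U=u]$$
at their values for $w=p$. These constraints preserve $p(x,v)$. Hence they preserve the form (1), the law of $(X,Y,Z,V)$, and $\mathrm E[\rho]$. By (4), $r$ does not increase.

We may take at most $|\mathcal X||\mathcal A|+1$ nonzero weights in each $\mathcal U_t$, which gives the last bound of Proposition 1. If $\hat t_2$ may read $\hat t_1$, replace $U$ by its index among the remaining letters of $\mathcal U_{\hat T_1}$. This index and $\hat T_1$ determine $U$, so (2) is unchanged and the other bound follows.

The test channels on a fixed $\mathcal U$ form a compact set, on which $r$ and $\mathrm E[\rho]$ are continuous. Letting $\epsilon\to0$ in Sec. III-B therefore yields a feasible test channel with $r\le R$. For the same reason, the minimum is attained whenever a feasible test channel exists. This proves Proposition 1. ∎

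*Remark 2:* Without decoder 1 we have $|\hat{\mathcal T}_1|=1$, and the bound printed in [1] holds as it stands.

### D. An Example

We show that, with functions $\hat t_2(u,z)$, the restriction $|\mathcal U|\le|\mathcal X||\mathcal A|+3$ can exclude every minimizer of (2).

Let $X$ be uniform on $\mathbb Z_5$, let $Y$ be constant, and let there be one action, of zero cost. The measurement $Z$ equals $X$ with probability $1/2$ and is an erasure $*$ otherwise. Decoder 1 outputs one of the five arcs $\{i,i+1,i+2\}$, and decoder 2 outputs one of the ten two-element subsets of $\mathbb Z_5$. Put $T_1=T_2=X$. Each distortion is $0$ if the output contains $X$ and $1$ otherwise, and $\tau=(0,0,0)$.

For a feasible test channel let $P=\hat t_2(U,*)$. The erasure event is independent of $(X,U,\hat T_1)$, so $X\in\hat T_1\cap P$ almost surely, and
$$r=\log5-\tfrac12H(X|\hat T_1)-\tfrac12H(X|\hat T_1,U)\ge\log5-\tfrac12\log3-\tfrac12\log2.$$
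Equality is attained by drawing a uniform arc $\hat T_1$, a uniform pair $U\subset\hat T_1$ and a uniform $X\in U$, with $\hat t_2(u,z)=u$. So for every minimizer, $X$ is uniform on $\hat T_1$ given $\hat T_1$, and uniform on $P$ given $(\hat T_1,U)$. In particular, $P\subset\hat T_1$.

Let $q_i$ be the probability of the arc starting at $i$. The first property gives $q_{x-2}+q_{x-1}+q_x=3/5$ for all $x$. Thus $q_{x-2}=q_{x+1}$, and every $q_i$ equals $1/5$. For an arc $s$ and $x\in s$, the two properties give
$$\tfrac13=\Pr[X=x\mid\hat T_1=s]=\tfrac12\big(1-\Pr[P=s\setminus\{x\}\mid\hat T_1=s]\big).$$
So every pair inside an arc is a value of $P$. Every pair in $\mathbb Z_5$ lies inside an arc, and $P$ is a function of $U$. Hence every minimizer has $|\mathcal U|\ge10$, whereas $|\mathcal X||\mathcal A|+3=8$.

## IV. Causal Side Information

Suppose now that $\hat T_{2i}$ must be a function of $M$ and $Z^i=(Z_1,\dots,Z_i)$. The same argument gives [1, Proposition 2], whose cardinality bound needs no correction.

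*Proposition 2:* For finite alphabets and causal side information, $R(D_1,D_2,\Gamma)$ is the minimum over feasible test channels of
$$I(X;A)+I(X;\hat T_1|A)+I(X;U|A,\hat T_1)=I(X;V,U),$$
and is infinite if none exists. It suffices to take $|\mathcal U|\le|\mathcal X|+3$.

*Proof:* In $K$ and in Step 1, use $H(U|V)$ and $p(\mathbf u|\mathbf v)$ in place of $H(U|V,Z)$ and $p(\mathbf u|\mathbf v,\mathbf z)$. Then $\phi$ ignores $\mathbf z$, so every plan is causal. Also $KL\le2\cdot2^{n(I(X;V,U)+3\epsilon)}$, and Steps 2 and 3 apply unchanged.

For the converse, take $U=(Q,M,Z^{Q-1})$ in Sec. III-B. This again gives a test channel in which $V$ is a function of $U$. Given $(M,X^{i-1})$, the sequence $Z^{i-1}$ is independent of $X_i$. Hence
$$H(\mathbf X|M)=\sum_iH(X_i|M,X^{i-1},Z^{i-1})\le nH(X|U),$$
and so $R\ge I(X;V,U)$.

Finally, reweight all letters at once in Sec. III-C. Maximize $H(X|U)$ subject to the $|\mathcal X|+3$ equations that preserve $p(x)$ and $\mathrm E[\rho]$. Compactness concludes the proof as before. ∎

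## V. Concluding Remarks

Although the rate (2) is a sum of three terms, achieving it does not require three layers of coding. Once the bins are fixed, the actions and both estimates are specified by one plan, and an extremal set of plans is a good code. The rest of the proof is a standard converse and a linear program. The latter also shows where the cardinality bound of [1] needs the first decoder's estimate.
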